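# Sharp Backward Error Bounds for the Minimum Discounted Reward Formulation of Reachability on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum discounted reward formulation approximates infinite-horizon reachability by the viscosity solution of a Hamilton-Jacobi equation, which is computed as the fixed point of a contraction. We determine how close these two functions are to the undiscounted value, for two-player games with bounded Lipschitz dynamics on a bounded or periodic domain in $\mathbb R^n$. The error is measured backward: an error $E$ allows a change of size $E$ in the value and in the velocity available to one player. For discount rate $\lambda$, the viscosity solution has error $O(\lambda^{1/(n+1)})$. The fixed point, with multilinear interpolation and $\Delta t\le\Delta x$, has error $O(\lambda^{1/(n+1)}+\sqrt{\Delta x\log(1/\lambda)})$. No bound on the time to reach the target is assumed, and for $n\ge2$ both terms are sharp in the worst case. We also obtain certified under- and over-approximations of the reachable set, and the backward error rate $\Delta x^{1/(n+2)}$ for a variant with fixed discount.

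## I. Introduction

Hamilton-Jacobi (HJ) reachability describes the states from which a disturbance can force a system into a target as a sublevel set of a value function $V$ [2]. Over an infinite horizon, $V$ may be discontinuous and its HJ equation has many solutions. Akametalu, Ghosh, Fisac and Tomlin [1] addressed this with the *minimum discounted reward* (MDR) formulation. They proved that the discounted value $Z_\lambda$ is characterized by an HJ equation with a unique viscosity solution, and that its grid approximation $\hat Z$ is the fixed point of a contraction.

These theorems do not say how close $Z_\lambda$ or $\hat Z$ is to $V$. The over-approximation of the reachable set in [1] assumes a bound $\bar\tau$ on the time at which optimal trajectories come closest to the target. Such a bound need not exist, and the grid error is not taken into account.

Later work has not closed this gap. Related discrete-time formulations converge as the discount vanishes, but no rate is given [3], [4]. Xue et al. [5] discount a different reward, so that the zero level set is exact for every $\lambda$, and El-Hajj et al. [6] develop the corresponding contraction. We will see that this exactness can be lost on every fine grid. Theiler and Kantaros [7] show that a stationary contraction depending only on the current reward and the next value cannot both be sound on all systems and certify a positive distance from failure. The classical discretization estimates for discounted problems have exponents that tend to zero with $\lambda$ [9]. Guarantees are known for viability algorithms [10], [11] and finite abstractions [8], [12], but these methods replace interpolation by set-valued transitions.

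We give a quantitative form of both theorems of [1], with $V$ itself as the reference. The only added assumption is that the domain is bounded or periodic. Let $V^s$ be the undiscounted value when the control ($s>0$) or the disturbance ($s<0$) may add a velocity of size $|s|$. Our main result is that, for $\Delta t\le\Delta x$ and $\lambda\le1/2$,

$$
V^{-E}-E\le\hat Z\le V^{E}+E,\qquad E=C\Big(\lambda^{1/(n+1)}+\sqrt{\Delta x\log(1/\lambda)}\Big), \tag{1}
$$

whenever $E\le1$. The constant $C$ depends only on the dimension and on bounds for the data. For $n\ge2$ we prove a matching worst-case lower bound.

As a consequence, for $n\ge2$ and $\Delta t\le\Delta x\to0$, the scheme converges for all such problems, at all states where $V^s$ is continuous at $s=0$, if and only if $\lambda\to0$ and $\Delta x\log(1/\lambda)\to0$. The undiscounted scheme can fail to converge at such states. For the reward of [5], [6] with fixed $\lambda$, we give a threshold that recovers the reachable set with backward error $O(\Delta x^{1/(n+2)})$.

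Several ingredients have precedents. Comparing a discretization with inflated systems is the viewpoint of Grüne [13] and Liu [12]. Our covering argument is related to Fränzle's termination proof for robust verification [14] and to the stopping rule of Rungger and Tabuada [15]. The grid estimate combines doubling of variables [16], exponential test functions from large deviations [17], and the Markov chain reading of interpolation [18]. To our knowledge, the resulting bounds and their sharpness are new.

Section II reviews the MDR formulation. Section III treats the viscosity solution and Section IV treats the fixed point. Section V proves the lower bounds through two examples, and Section VI concludes.

## II. Background

### A. System Model

Consider $\dot x=f(x,u,d)$, with $x\in\mathbb R^n$, control $u\in\mathcal U$ and disturbance $d\in\mathcal D$, where $\mathcal U$ and $\mathcal D$ are compact. The target is $\mathcal T=\{l<0\}$. We call the problem *admissible* if the following hold for positive constants $M,K,L,R$.

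1. The field $f$ is Lipschitz, with constant $K$ in $x$, and $|f|\le M$.
2. The function $l$ is $1$-Lipschitz and $|l|\le L$, as for a clipped signed distance.
3. There are a closed cube $\mathcal X$ of side $R$ and a discrete subgroup $\Lambda\subset\mathbb R^n$ such that $f$ and $l$ are $\Lambda$-periodic in $x$, and $l=-L$ outside $\mathcal X+\Lambda$.

Taking $\Lambda=\{0\}$ covers the problem of staying in a bounded set. Other choices allow angular coordinates or a fully periodic domain. All problems below are admissible. The letter $C$ denotes constants depending only on $n,M,K,L,R$.

For $s\in\mathbb R$, put $s^\pm=\max\{\pm s,0\}$. The game with *margin* $s$ has dynamics

$$
\dot x=f(x,u,d)+a+b,\qquad |a|\le s^+,\quad |b|\le s^-.
$$

The control chooses a measurable signal $(u,a)$. The disturbance chooses $(d,b)=\beta[u,a]$ through a nonanticipative strategy: signals that agree a.e. up to a given time receive replies that agree a.e. up to that time. The Hamiltonian is

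$$
H^s(x,p)=\max_{u}\min_{d}f(x,u,d)\cdot p+s|p|.
$$

We omit the superscript when $s=0$.

### B. Discounted and Undiscounted Value Functions

A *reward* is a Lipschitz function $h:\mathbb R^n\to[-2L,0]$. For $\lambda\ge0$, let

$$
U^s_\lambda[h](x)=\inf_\beta\sup_{u,a}\inf_{t\ge0}e^{-\lambda t}h(\xi(t)),
$$

where $\xi$ is the trajectory from $x$. The undiscounted and MDR value functions are

$$
V^s=L+U^s_0[l-L],\qquad Z^s_\lambda=L+U^s_\lambda[l-L],
$$

and the reachable set is $\mathcal R(\mathcal T)=\{V\le0\}$.

By definition, $U^s_\lambda[h]$ is nondecreasing in $s$ and $\lambda$, is $1$-Lipschitz in $h$ for the supremum norm, and lies between $\inf h$ and $h$. If $\theta:[-L,L]\to[-2L,0]$ is nondecreasing and Lipschitz, it commutes with infima and suprema. Hence

$$
\theta(V^s)=U^s_0[\theta\circ l]\le U^s_\lambda[\theta\circ l]. \tag{2}
$$

We use two known facts about $U=U^s_\lambda[h]$ for $\lambda>0$ [1, Lemma 2 and Theorem 1]; see also [5]. The first is the dynamic programming principle: for every $\tau>0$,

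$$
U(x)=\inf_\beta\sup_{u,a}\min\Big\{\inf_{0\le t\le\tau}e^{-\lambda t}h(\xi(t)),\ e^{-\lambda\tau}U(\xi(\tau))\Big\}. \tag{3}
$$

The second is that $U$ is a continuous viscosity solution of

$$
\min\{h-U,\ H^s(x,\nabla U)-\lambda U\}=0. \tag{4}
$$

This means that for $\psi\in C^1$, the left side with $\nabla\psi$ in place of $\nabla U$ is nonnegative at local maxima of $U-\psi$ and nonpositive at local minima.

### C. The Backup Operator

Let $G=\Delta x\,\mathbb Z^n$. The *rounding* of $x\in\mathbb R^n$ is the random node $X$ obtained by rounding the coordinates independently up or down, with $\mathbb EX=x$. Multilinear interpolation of $A:G\to\mathbb R$ is then $I[A](x)=\mathbb EA(X)$. With $\gamma=e^{-\lambda\Delta t}$, the backup operator of [1] for the game with margin $s$ is

$$
B^s[A](x)=\min\Big\{h(x),\ \gamma\max_{u,a}\min_{d,b}I[A]\big(x+\Delta t(f(x,u,d)+a+b)\big)\Big\},\quad x\in G.
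$$

We take the maximum and minimum to be evaluated exactly.

On bounded grid functions, $B^s$ is monotone and is a $\gamma$-contraction in the supremum norm [1, Theorem 2]. This holds on the infinite grid too, since expectations, maxima and minima are monotone and nonexpansive. Let $\hat U^s[h]$ be the interpolant of its fixed point, and put $\hat Z^s=L+\hat U^s[l-L]$. Iterating $B^s$ gives

$$
B^s[A]\le A\ \Longrightarrow\ \hat U^s[h]\le I[A],\qquad
B^s[A]\ge A\ \Longrightarrow\ \hat U^s[h]\ge I[A]. \tag{5}
$$

If $\Lambda\subset G$, computing $\hat Z^s$ involves finitely many unknowns.

Finally, define $\hat\lambda$ by $\gamma(1+\hat\lambda\Delta t)=1$. Then $\hat\lambda\ge\lambda$, and $\hat\lambda\le2\lambda$ when $\lambda\Delta t\le1$.

## III. Accuracy of the Viscosity Solution

### A. How should the error be measured?

Multiplying $f$ by a constant that tends to zero leaves $V$ unchanged and drives $Z_\lambda$ to $l$. So $Z_\lambda-V$ does not tend to zero uniformly over admissible problems, and a uniform bound must allow a small change in the dynamics.

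**Definition 1.** A function $F$ approximates $V^s$ with *backward error* $E$ if

$$
V^{s-E}-E\le F\le V^{s+E}+E\quad\text{on }\mathbb R^n.
$$

A set $S$ approximates $\mathcal R(\mathcal T)$ with backward error $E$ if

$$
\{V^{E}\le-E\}\subseteq S\subseteq\{V^{-E}\le E\}.
$$

Both properties persist when $E$ increases. If $F$ approximates $V$ with backward error $E$, then $\{F\le0\}$ approximates $\mathcal R(\mathcal T)$ with the same error. Section IV-B converts backward errors into statements about the unperturbed problem.

### B. An Explicit Horizon

For $\epsilon>0$, set

$$
\tau=\frac1{2K},\qquad \rho=\frac{\epsilon}{2K},\qquad N=\Big\lceil\frac{2\sqrt n\,R}{\rho}\Big\rceil^n,\qquad \bar\tau=N\tau. \tag{6}
$$

The time $\bar\tau$, of order $\epsilon^{-n}$, will replace the bound assumed in [1]. We first need a tracking estimate.

**Lemma 1.** *Let $F(t,\cdot)$ be $K$-Lipschitz. Suppose that $\dot{\tilde\xi}=F(t,\tilde\xi)$ with $\tilde\xi(0)=y$, and that $\dot\xi=F(t,\xi)-2K(x-y)$ with $\xi(0)=x$. Then $|\xi-\tilde\xi|\le|x-y|$ on $[0,\tau]$, and $|\xi(\tau)-\tilde\xi(\tau)|\le|x-y|/2$.*

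*Proof.* For $t\le\tau$,

$$
|\xi(t)-\tilde\xi(t)|\le(1-2Kt)|x-y|+K\int_0^t|\xi-\tilde\xi|.
$$

The corresponding integral equation has the solution $(2-e^{Kt})|x-y|$, which is an upper bound by Gronwall's lemma. Finally, $2-e^{1/2}<1/2$. ∎

**Theorem 1.** *Let $\theta:[-L,L]\to[-2L,0]$ be nondecreasing and $1$-Lipschitz. For all $\lambda,\epsilon>0$ and $s\in\mathbb R$,*

$$
U^s_\lambda[\theta\circ l]\le e^{-\lambda\bar\tau}\big(\theta(V^{s+\epsilon})+\rho\big). \tag{7}
$$

*In particular,*

$$
V^s\le Z^s_\lambda\le V^{s+\epsilon}+\rho+2L\lambda\bar\tau, \tag{8}
$$

*and for $\lambda\le1$ the function $Z^s_\lambda$ approximates $V^s$ with backward error $C\lambda^{1/(n+1)}$.*

*Proof.* Write $h=\theta\circ l$ and $U=U^s_\lambda[h]$. Fix $x$ and $\mu>-U(x)$. We show that

$$
\theta(V^{s+\epsilon}(x))\ge-\mu e^{\lambda\bar\tau}-\rho. \tag{9}
$$

Letting $\mu\downarrow-U(x)$ then gives (7). We may assume $-\mu e^{\lambda\bar\tau}\ge\theta(-L)$, since otherwise (9) is immediate.

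*Step 1: two level sets are close.* Define

$$
\Omega_k=\{U>-\mu e^{\lambda k\tau}\},\qquad k=0,\dots,N.
$$

These sets are $\Lambda$-periodic, increase with $k$, and contain $x$. They lie in $\mathcal X+\Lambda$, because $U\le h=\theta(-L)$ elsewhere.

Cover $\mathcal X$ by $N$ cubes of diameter at most $\rho/2$. The families of cubes meeting $\Omega_0,\dots,\Omega_N$ are nested, and their sizes lie between $1$ and $N$. Two consecutive families therefore coincide. By periodicity, there is $k<N$ such that

$$
\text{every point of }\Omega_{k+1}\text{ is within }\rho/2\text{ of a point of }\Omega_k. \tag{10}
$$

*Step 2: the control can keep returning to $\Omega_k$.* Consider the auxiliary game with $|a|\le\bar a:=s^++\epsilon$ and $|b|\le s^-$. Fix a strategy $\beta$ in this game. We construct a control in rounds of length $\tau$. Each round starts at a state $x'$ within $\rho$ of some $y\in\Omega_k$, and in the first round $x'=y=x$.

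Put $a_0=-2K(x'-y)$, so that $|a_0|\le\epsilon$. For a signal $(u,a)$ of the game with margin $s$, let $\tilde\beta[u,a]$ be the reply of $\beta$ when the inputs already chosen are followed by $(u,a+a_0)$. With time counted from the start of the round, $\tilde\beta$ is a nonanticipative strategy in the game with margin $s$.

Since $U(y)>-\mu e^{\lambda k\tau}$, equation (3) provides a signal $(u,a)$ whose trajectory $\tilde\xi$ from $y$ against $\tilde\beta$ satisfies

$$
h(\tilde\xi(t))>-\mu e^{\lambda(k+1)\tau}\quad(0\le t\le\tau),\qquad \tilde\xi(\tau)\in\Omega_{k+1}.
$$

The control plays $(u,a+a_0)$ during this round. By Lemma 1, the actual trajectory $\xi$ stays within $\rho$ of $\tilde\xi$, so $h(\xi)\ge-\mu e^{\lambda\bar\tau}-\rho$ throughout the round. It ends within $\rho/2$ of $\tilde\xi(\tau)$, and hence within $\rho$ of a point of $\Omega_k$ by (10). The construction can thus be repeated indefinitely. Against every strategy, the control achieves $\inf_t h(\xi(t))\ge-\mu e^{\lambda\bar\tau}-\rho$.

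*Step 3: comparison with margin $s+\epsilon$.* Let $\sigma=\min\{1,s^-/\bar a\}$. Then

$$
(1-\sigma)\bar a=(s+\epsilon)^+,\qquad (s+\epsilon)^-+\sigma\bar a=s^-.
$$

Given a strategy $\beta$ for margin $s+\epsilon$, we may therefore define an auxiliary strategy that answers $(u,a)$ with $(d,b-\sigma a)$, where $(d,b)=\beta[u,(1-\sigma)a]$. Each resulting trajectory is also a trajectory against $\beta$ in the game with margin $s+\epsilon$. Step 2 and the identity in (2) now give (9).

For (8), take $\theta(c)=c-L$ in (2) and (7), and use $e^{-\lambda\bar\tau}c\le c+2L\lambda\bar\tau$ for $c\ge-2L$. For the last claim, take $\epsilon=\lambda^{1/(n+1)}$ and note that $\bar\tau\le C\epsilon^{-n}$ when $\epsilon\le1$. ∎

Some restriction on the domain is necessary. For $\dot x=1$ on $\mathbb R$ with target $(0,\infty)$ and clipped signed distance $l$, we have $V^s\equiv-L$ for all $s<1$. Yet $Z_\lambda(x)\to L$ as $x\to-\infty$.

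## IV. Accuracy of the Fixed Point

### A. Bounding the Grid Error

The contraction property alone amplifies a one-step error by $1/(1-\gamma)$, which is large for small $\lambda$. We show that a margin $\epsilon$ absorbs all but an exponentially small part of that error.

For $\epsilon\in(0,1]$, keep the notation (6) and set $\bar M=M+1$ and

$$
\delta=\bar M\Delta t+\sqrt n\,\Delta x,\qquad q=\frac{\epsilon^2}{4K\bar M\delta},\qquad
\kappa=\frac{2L}{\cosh q-1},\qquad \zeta=\kappa\Big(\frac12+\frac{Kq}{\lambda}\Big). \tag{11}
$$

We use the smooth penalty

$$
\phi(z)=\kappa\big(\cosh(\alpha|z|)-1\big),\qquad \alpha=\frac q\rho=\frac{\epsilon}{2\bar M\delta}.
$$

Note that $\alpha\delta\le1/2$, and that $\phi(z)\le2L$ exactly when $|z|\le\rho$.

**Lemma 2.** *Let $x\in G$, $y\in\mathbb R^n$ and $|w|\le\bar M$. Let $X$ be the rounding of $x+\Delta t\,w$, and put $p=\nabla\phi(x-y)$. Then*

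$$
\mathbb E\,\phi(X-y)\le\phi(x-y)+\Delta t\Big(w\cdot p+\frac\epsilon2|p|+Kq\kappa\Big).
$$

*Proof.* We have $|X-x|\le\delta$ and $\mathbb E(X-x)=\Delta t\,w$. The variance of $X_j$ is the product of the distances from $x_j+\Delta t\,w_j$ to the ends of its grid interval. Since $x$ is a node, this product is at most $\Delta x\,\Delta t|w_j|$. Hence $\mathbb E|X-x|^2\le\bar M\delta\Delta t$.

The Hessian of $\phi$ at $z$ has norm $\kappa\alpha^2\cosh(\alpha|z|)$. Within distance $\delta$ of $x-y$, this is at most

$$
e^{1/2}\kappa\alpha^2\cosh(\alpha|x-y|)\le2\alpha(|p|+\kappa\alpha),
$$

because $\cosh t\le\sinh t+1$ for $t\ge0$. The expected Taylor remainder is therefore at most $\frac\epsilon2(|p|+\kappa\alpha)\Delta t$. Finally, $\epsilon\alpha/2=Kq$. ∎

**Proposition 1.** *Let $|s|\le1$ and $\epsilon\in(0,1]$. Let $h_-,h,h_+$ be rewards with $h_-(y)\le h(x)\le h_+(y)$ whenever $|x-y|\le\rho$. Then, on $\mathbb R^n$,*

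$$
U^{s-\epsilon}_{\hat\lambda}[h_-]-\zeta\le\hat U^s[h]\le U^{s+\epsilon}_{\hat\lambda}[h_+]+\zeta.
$$

*Proof.* Put $\eta=Kq\kappa/\hat\lambda$, and abbreviate $w=f(x,u,d)+a+b$.

For the upper bound, let $U=U^{s+\epsilon}_{\hat\lambda}[h_+]$ and

$$
W(x)=\min_y\{U(y)+\phi(x-y)\}.
$$

We claim that $B^s[W+\eta]\le W+\eta$ on $G$. Fix a node $x$ and a minimizer $y$, and put $p=\nabla\phi(x-y)$. Since $\phi(x-y)\le U(x)-U(y)\le2L$, we have $|x-y|\le\rho$.

If $U(y)\ge h_+(y)$, then $W(x)\ge h(x)$ and the claim holds at $x$. Otherwise, (4) with the test function $-\phi(x-\cdot)$ gives

$$
H^{s+\epsilon}(y,p)\le\hat\lambda U(y)\le\hat\lambda W(x).
$$

Since $K\rho=\epsilon/2$, it follows that $H^s(x,p)+\frac\epsilon2|p|\le\hat\lambda W(x)$. Using $W\le U(y)+\phi(\cdot-y)$ and Lemma 2, we obtain

$$
\begin{aligned}
\max_{u,a}\min_{d,b}I[W+\eta](x+\Delta t\,w)
&\le W(x)+\eta+\Delta t\Big(H^s(x,p)+\frac\epsilon2|p|+\hat\lambda\eta\Big)\\
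&\le(1+\hat\lambda\Delta t)(W(x)+\eta).
\end{aligned}
$$

Multiplying by $\gamma$ proves the claim. By (5), $\hat U^s[h]\le I[W]+\eta$.

Now let $x\in\mathbb R^n$ be arbitrary, with rounding $X$. Since $|X-x|\le\delta$,

$$
I[W](x)\le U(x)+\mathbb E\,\phi(X-x)\le U(x)+\kappa(\cosh\tfrac12-1)\le U(x)+\kappa/2.
$$

The upper bound follows because $\eta+\kappa/2\le\zeta$.

For the lower bound, let $U=U^{s-\epsilon}_{\hat\lambda}[h_-]$ and $W(x)=\max_y\{U(y)-\phi(x-y)\}$. Fix a node $x$ and a maximizer $y$, and put $p=-\nabla\phi(x-y)$. Again $|x-y|\le\rho$, so

$$
W(x)\le U(y)\le h_-(y)\le h(x).
$$

Equation (4) gives $H^{s-\epsilon}(y,p)\ge\hat\lambda U(y)\ge\hat\lambda W(x)$, and hence $H^s(x,p)-\frac\epsilon2|p|\ge\hat\lambda W(x)$. Using $W\ge U(y)-\phi(\cdot-y)$ and Lemma 2, we obtain

$$
\max_{u,a}\min_{d,b}I[W-\eta](x+\Delta t\,w)\ge(1+\hat\lambda\Delta t)(W(x)-\eta).
$$

Thus $B^s[W-\eta]\ge W-\eta$. As before, $\hat U^s[h]\ge I[W]-\eta\ge U-\zeta$. ∎

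We can now prove the main result. Write

$$
\Delta=\max\{\Delta t,\Delta x\},\qquad r=\lambda^{1/(n+1)}+\sqrt{\Delta\log(1/\lambda)}.
$$

**Theorem 2.** *For every admissible problem, all $\lambda,\Delta t,\Delta x>0$, $|s|\le1$ and $\epsilon\in(0,1]$, the function $\hat Z^s$ approximates $V^s$ with backward error*

$$
E=\max\{2\epsilon,\ 2\rho+\zeta+2L\hat\lambda\bar\tau\}. \tag{12}
$$

*There is a constant $C$ such that, if $\lambda\le1/2$ and $Cr\le1$, then $\epsilon$ can be chosen so that $E\le Cr$.*

*Proof.* Apply Proposition 1 with

$$
h=l-L,\qquad h_-=\max\{h-\rho,-2L\},\qquad h_+=\min\{h+\rho,0\}.
$$

Since $\|h_\pm-h\|_\infty\le\rho$, we get $Z^{s-\epsilon}_{\hat\lambda}-\rho-\zeta\le\hat Z^s\le Z^{s+\epsilon}_{\hat\lambda}+\rho+\zeta$. By (8),

$$
V^{s-\epsilon}-\rho-\zeta\le\hat Z^s\le V^{s+2\epsilon}+2\rho+\zeta+2L\hat\lambda\bar\tau.
$$

This proves the first claim.

For the second, take $\epsilon=C_1r$, where $C_1\ge1$ and $C_1^2\ge16K\bar M(\bar M+\sqrt n)$. Then $q\ge4\log(1/\lambda)>2$. Requiring $C\ge2C_1$ ensures that $\epsilon\le1$ and $\Delta t\le1$, so $\hat\lambda\le2\lambda$. For $q\ge2$, the ratio $(1+q)/(\cosh q-1)$ is at most a constant times $e^{-q/2}$. Hence

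$$
\zeta\le C\lambda^{-1}e^{-q/2}\le C\lambda\le Cr,\qquad \hat\lambda\bar\tau\le C\lambda r^{-n}\le Cr.
$$

Substituting these bounds in (12) completes the proof. ∎

The choice $\lambda=\Delta^{(n+1)/2}$ gives backward error $O(\sqrt{\Delta\log(1/\Delta)})$, even when $V$ is discontinuous.

### B. Certified Under- and Over-Approximations

Running the scheme with two opposite margins brackets the unperturbed value. The iterations may start anywhere and stop at any time.

**Corollary 1.** *Suppose that the number $E$ in (12) is at most $1$. For bounded grid functions $A_\pm$ and the reward $l-L$, define*

$$
\varrho_\pm=\frac{\|B^{\pm E}[A_\pm]-A_\pm\|_\infty}{1-\gamma},\qquad
F_\pm=L+I[A_\pm]\pm(E+\varrho_\pm).
$$

*Then*

$$
V^{-2E}-2E-2\varrho_-\le F_-\le V\le F_+\le V^{2E}+2E+2\varrho_+.
$$

*In particular, $\{F_+\le0\}\subseteq\mathcal R(\mathcal T)\subseteq\{F_-\le0\}$.*

*Proof.* The contraction property gives $|L+I[A_\pm]-\hat Z^{\pm E}|\le\varrho_\pm$. Apply Theorem 2 with $s=\pm E$. ∎

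The backward error also controls the ordinary error for most margins.

**Corollary 2.** *With $E$ as in (12), every $x\in\mathbb R^n$ satisfies*

$$
\int_{-1}^1|\hat Z^s(x)-V^s(x)|\,ds\le(4L+2)E.
$$

*Moreover, for each $x$ and almost every $s\in[-1,1]$, we have $|\hat Z^s(x)-V^s(x)|=O(E)$ as $E\to0$, with a constant that may depend on the problem, $x$ and $s$.*

*Proof.* Theorem 2 and monotonicity in $s$ give

$$
|\hat Z^s-V^s|\le V^{s+E}-V^{s-E}+E.
$$

The integral of $V^{s+E}-V^{s-E}$ reduces to a difference of two integrals over intervals of length $2E$, so it is at most $4LE$. The second claim holds wherever the monotone function $s\mapsto V^s(x)$ is differentiable. ∎

### C. Keeping the Discount Rate Fixed

If only the reachable set is needed, one can discount $l$ itself, as in [5], [6]. Since $l$ is bounded, this gives the same continuous-time value as the reward $\min\{l,0\}$. Let $\hat Y=\hat U[\min\{l,0\}]$. Section V-B shows that the set $\{\hat Y<0\}$ can be wrong on every fine grid. A slightly negative threshold repairs it.

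**Theorem 3.** *Let $\epsilon\in(0,1]$ satisfy $\rho\le L$ and $2\zeta<\rho e^{-\hat\lambda\bar\tau}$. Then*

$$
\{V^{2\epsilon}\le-3\rho\}\subseteq\{\hat Y<-\zeta\}\subseteq\{V^{-\epsilon}<\rho\}.
$$

*For fixed $\lambda>0$ and small $\Delta$, one can choose $\epsilon$, depending only on $\lambda,\Delta,n,M,K,L,R$, so that $\{\hat Y<-\zeta\}$ has backward error $O(\Delta^{1/(n+2)})$.*

*Proof.* Apply Proposition 1 with $h_\pm=\min\{l\pm\rho,0\}$. If $V^{-\epsilon}(x)\ge\rho$, then $U^{-\epsilon}_{\hat\lambda}[h_-](x)=0$ by (2), so $\hat Y(x)\ge-\zeta$. If $V^{2\epsilon}(x)\le-3\rho$, then (7) gives

$$
U^{\epsilon}_{\hat\lambda}[h_+](x)\le-\rho e^{-\hat\lambda\bar\tau}<-2\zeta,
$$

so $\hat Y(x)<-\zeta$. The backward error is therefore $\max\{2\epsilon,3\rho\}$.

Now take $\epsilon=C_1\Delta^{1/(n+2)}$. For small $\Delta$,

$$
q\ge C^{-1}C_1^2\Delta^{-n/(n+2)},\qquad \hat\lambda\bar\tau\le C\lambda C_1^{-n}\Delta^{-n/(n+2)}.
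$$

Choose $C_1$ so large that $\hat\lambda\bar\tau\le q/4$. Then $\zeta e^{\hat\lambda\bar\tau}=O(e^{-q/4})=o(\rho)$ as $\Delta\to0$, so the hypotheses hold for small $\Delta$. ∎

## V. Examples and Lower Bounds

Two examples account for the two terms in (1). In the first, the target is reached too late for the discounted reward to register it. In the second, interpolation carries the state out of a safe region. Both have $M=K=L=R=1$ and $\Lambda=\mathbb Z^n$, and in both $l$ is a clipped signed distance. Throughout this section, $n\ge2$ and $\Delta t\le\Delta x$.

### A. A Winding Corridor

Let $m\ge12$ be an integer, $v=1/(6m)$ and $J=m^n-1$. List the points of $\frac1m\{0,\dots,m-1\}^n$ as $y_0=0,y_1,\dots,y_J$, with consecutive points adjacent in the lattice. Such a list is obtained by traversing successive layers in alternating order. Let $\Gamma$ be the polygonal path through these points, together with its integer translates. Define

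$$
f(x,d)=\big(v-\operatorname{dist}_\infty(x,\Gamma)\big)^+d,\quad |d|\le1,\qquad
l(x)=\min\{1,\operatorname{dist}(x,y_J+\mathbb Z^n)-v\}.
$$

**Lemma 3.** *For this problem, with $\Delta x\le v$:*

1. *$V^s(0)=-v$ for all $s<v$.*
2. *If $\lambda\ge(2/m)^{n+1}$, then $Z_\lambda(0)\ge v$ and $\hat Z(0)\ge v/2$.*
3. *If $\lambda\le1$, then $\hat Y(0)\ge-v\,e^{-\lambda J/\sqrt n}$.*

*Proof.* On $\Gamma$, the disturbance can cancel $a$ and move to $y_J$ at speed $v-s^+$. Since $\min l=-v$, this proves the first claim.

Let $S$ be the open $2v$-neighborhood of $\Gamma$ in the maximum norm, and let $Q_j$ be that of $y_j+\mathbb Z^n$. Lattice edges without a common endpoint are at least $6v$ apart in this norm. So the neighborhoods of two edges of $\Gamma$ overlap only in the cube around a common endpoint.

We can therefore define $\psi:S\to[0,J]$ by setting $\psi=J-j$ on $Q_j$ and interpolating affinely, in the direction of each edge, over its middle third. Along any segment in $S$, the function $\psi$ has Lipschitz constant $1/(2v)$ for the maximum norm. Also, $l\ge v$ outside $Q_J$.

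A trajectory from $0$ stays in $S$ and changes $\psi$ at rate at most $1/2$. It thus needs time at least $2J$ to reach $Q_J$. If $\lambda\ge(2/m)^{n+1}$, then $2\lambda J\ge24v$, and

$$
Z_\lambda(0)\ge\min\{v,\ 1-(1+v)e^{-24v}\}=v.
$$

For the scheme, take $\mu\in(0,1]$. Set $\Phi=e^{-\mu\psi/\sqrt n}$ on $S$ and $\Phi=1$ elsewhere. Let $x$ be a node and let $X$ be the rounding of $x+\Delta t f(x,d)$. If $f(x,d)\ne0$, then $|X-x|_\infty\le\Delta x\le v$, the segment $[x,X]$ lies in $S$, and

$$
\mathbb E|X-x|_1=\Delta t\,|f(x,d)|_1\le\sqrt n\,v\Delta t.
$$

Thus $|\psi(X)-\psi(x)|$ is at most $1/2$ and has mean at most $\sqrt n\,\Delta t/2$. Since $e^t\le1+2t$ on $[0,1]$,

$$
\mathbb E\,\Phi(X)\le(1+\mu\Delta t)\Phi(x). \tag{13}
$$

This also holds when $f(x,d)=0$, because then $X=x$.

For the third claim, take $\mu=\lambda$ and $A=-v\Phi$. Then $A\le\min\{l,0\}$, and (13) gives $\gamma\,\mathbb EA(X)\ge A(x)$. By (5), $\hat Y(0)\ge A(0)$.

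For the bound on $\hat Z$, take $\mu=(2/m)^{n+1}/(2v)\le1$ and $A=v-1-2v\Phi$. Then $A\le l-1$, $A\le-\Phi$ and $2v\mu\le\lambda$. By (13),

$$
\mathbb EA(X)\ge A(x)-\lambda\Delta t\,\Phi(x)\ge(1+\lambda\Delta t)A(x)\ge A(x)/\gamma.
$$

So (5) gives $\hat Z(0)\ge v-2ve^{-\mu J/\sqrt n}$. Finally, $\mu J/\sqrt n\ge3\cdot2^n/\sqrt n\ge6$. ∎

### B. A Stable Strip

Write $z=x_1-x_2$ and $\|z\|=\operatorname{dist}(z,\mathbb Z)$. Let $g$ be $1$-periodic, with $g(z)=-z/2$ on $[-\frac14,\frac14]$ and $g(z)=(z-\frac12)/2$ on $[\frac14,\frac34]$. For $0<v\le1/16$, define

$$
f(x)=\big(\tfrac12+g(z),\tfrac12,0,\dots,0\big),\qquad l(x)=\frac{2v-\|z\|}{\sqrt2}.
$$

The flow runs diagonally across the grid, and nearby trajectories are attracted to $z=0$.

**Lemma 4.** *For this problem:*

1. *For $0\le s\le v/3$, we have $\sqrt2v-2s\le V^{-s}(0)\le V^s(0)\le\sqrt2v$.*
2. *Let $P=v^2/\Delta x\ge2$, $\lambda\le1$ and $\chi>0$. If a reward satisfies $h\le-\chi$ wherever $\|z\|\ge3v$, then*

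$$
\hat U[h](0)\le-\frac{\chi}{1+\lambda e^{32P}}.
$$

*Proof.* With margin $-s$, we have $|\dot z+z/2|\le\sqrt2s$ while $|z|\le1/4$. A trajectory from $0$ therefore keeps $|z|\le2\sqrt2s$. Together with $V^s\le l$, this proves the first claim.

Put $\vartheta=\Delta t/\Delta x$ and $\nu=8v/\Delta x$. Consider a node with $\|z\|<3v$, and take the representative with $|z|<3v$. In one step, the first two coordinates independently advance by $\Delta x$ with probabilities $\pi_1=\vartheta(\frac12+g(z))$ and $\pi_2=\vartheta/2$. The increment $z'-z$ lies in $\{0,\pm\Delta x\}$ and has mean $g(z)\Delta t$. It is nonzero with probability $\pi_2+\pi_1(1-2\pi_2)\ge\vartheta/2$.

Since $|g(z)|\le3v/2$, the addition formula for $\cosh$ gives

$$
\frac{\mathbb E\cosh(\nu z')}{\cosh(\nu z)}
\ge1+\vartheta\Big(\frac{\cosh8v-1}{2}-\frac{3v}{2}\sinh8v\Big)
\ge1+P\Delta t. \tag{14}
$$

The last step uses $\cosh8v-1\ge32v^2$ and $\sinh8v\le10v$.

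Let $\sigma=P/\hat\lambda-1$, which is nonnegative because $\hat\lambda\le2\lambda\le P$. Define

$$
\Phi=\frac{\sigma+\cosh(\nu\min\{\|z\|,4v\})}{\sigma+\cosh32P}\le1.
$$

At the node above, $|z'|\le4v\le1/4$ and $P\cosh(\nu z)\ge\hat\lambda(\sigma+\cosh(\nu z))$. Hence (14) gives $\gamma\,\mathbb E\Phi(X)\ge\Phi(x)$. At all other nodes, $h\le-\chi\le-\chi\Phi$.

Thus $B[-\chi\Phi]\le-\chi\Phi$, and (5) gives $\hat U[h](0)\le-\chi\Phi(0)$. Finally,

$$
\frac1{\Phi(0)}\le1+\frac{\hat\lambda}{P}e^{32P}\le1+\lambda e^{32P}.\qquad∎
$$

For $\hat Z$ we may take $\chi=1+v/\sqrt2$, and for $\hat Y$ we may take $\chi=v/\sqrt2$. For $P\ge2$ and $\lambda\le1$, this gives

$$
\hat Z(0)\le0\ \text{ if }\ \lambda e^{32P}\le\frac v{\sqrt2},
\qquad\text{and}\qquad
\hat Y(0)\le-\frac v3e^{-32P}. \tag{15}
$$

So for fixed $v$, the set $\{\hat Y<0\}$ contains the safe state $0$ on every fine grid.

Undiscounted value iteration, started from $l$, fails here as well. By monotonicity, its limit lies below $\hat Z$ for every $\lambda>0$. Letting $\lambda\to0$ in Lemma 4 shows that its value at $0$ is at most $-v/\sqrt2$ on every fine grid, whereas $V(0)=\sqrt2v$.

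### C. Sharpness

**Theorem 4.** *Let $n\ge2$ and $\Delta t\le\Delta x$, and consider the admissible problems with $M=K=L=R=1$.*

1. *There is $\lambda_0(n)>0$ with the following property. If $0<\lambda\le\lambda_0$ and $\Delta x\le1/512$, then for some problem the set $\{\hat Z\le0\}$ does not have backward error $\min\{1,r\}/48$. For some problem, $\{Z_\lambda\le0\}$ does not have backward error $\lambda^{1/(n+1)}/48$.*
2. *For fixed $\lambda\in(0,1]$ there is $c>0$ such that, for all small $\Delta x$, no single threshold gives a sublevel set of $\hat Y$ with backward error $c\,\Delta x^{1/(n+2)}$ for all these problems.*

*Proof.* By Lemma 3, a set with backward error $E<v$ for the corridor must contain $0$. By Lemma 4, a set with backward error $E\le v/3$ for the strip must exclude $0$.

For the first claim, write $r_1=\lambda^{1/(n+1)}$ and $r_2=\sqrt{\Delta x\log(1/\lambda)}$. Take the corridor with $m=\lceil2/r_1\rceil$. For small $\lambda_0$, we have $m\ge12$ and $v\ge r_1/18\ge r_1^2$. Lemma 3 gives $Z_\lambda(0)>0$, which proves the statement about $Z_\lambda$. If $r_2\le r_1$, then $\Delta x\le r_1^2\le v$, so $\hat Z(0)>0$ as well. In this case $v\ge r/36$, as required.

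If $r_2>r_1$, take the strip with $v=\min\{1/16,r_2/8\}$. Then $v\ge\min\{1,r\}/16$, and for small $\lambda_0$,

$$
P=\min\Big\{\frac1{256\Delta x},\ \frac{\log(1/\lambda)}{64}\Big\}\ge2.
$$

Since $r_2>\lambda^{1/3}$, we also have $\lambda e^{32P}\le\sqrt\lambda\le v/\sqrt2$ for small $\lambda_0$. By (15), $\hat Z(0)\le0$. This proves the first claim.

For the second, use both examples with the same $v=1/(6m)$, where

$$
m=\Big\lceil\Big(\frac{2\sqrt n}{\lambda\Delta x}\Big)^{1/(n+2)}\Big\rceil.
$$

As $\Delta x\to0$, we have $m\to\infty$ and $P\to\infty$, so both lemmas apply. Moreover $32P\le\lambda m^n/(2\sqrt n)$, so $\lambda J/\sqrt n-32P\to\infty$. By Lemma 3 and (15), $\hat Y(0)$ is eventually larger for the corridor than for the strip. No common threshold can then include $0$ for the corridor and exclude it for the strip. Since $v/3\ge c\,\Delta x^{1/(n+2)}$, the claim follows. ∎

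In particular, no choice of $\lambda$ improves the worst-case order $\sqrt{\Delta x\log(1/\Delta x)}$ for $\hat Z$. If $\lambda\le\Delta x$, the second term of $r$ is at least this large. If $\lambda>\Delta x$, the corridor already forces an error of order $\Delta x^{1/(n+1)}$.

Call a state $x$ *robust* if $s\mapsto V^s(x)$ is continuous at $s=0$.

**Corollary 3.** *Let $n\ge2$, $\lambda_k\in(0,1]$ and $\Delta t_k\le\Delta x_k\to0$. The corresponding functions $\hat Z_k$ converge to $V$ at every robust state of every admissible problem if and only if*

$$
\lambda_k\to0\qquad\text{and}\qquad\Delta x_k\log(1/\lambda_k)\to0.
$$

*Proof.* Sufficiency follows from Theorem 2. For necessity, note that $0$ is a robust state in both examples.

If $\lambda_k$ is bounded below by a positive number along a subsequence, fix a corridor with $(2/m)^{n+1}$ below that number. Along the subsequence, eventually $\hat Z_k(0)\ge v/2$, while $V(0)=-v$.

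Suppose instead that $\lambda_k\to0$ and that $\Delta x_k\log(1/\lambda_k)\ge c^2$ along a subsequence, with $c>0$. Fix the strip with $v=\min\{1/16,c/8\}$. Along the subsequence, $P\to\infty$ and $\lambda_ke^{32P}\le\sqrt{\lambda_k}\to0$. By (15), eventually $\hat Z_k(0)\le0$, while $V(0)=\sqrt2v$. ∎

## VI. Conclusions and Future Work

On bounded or periodic domains, the MDR viscosity solution and its grid fixed point approximate the undiscounted value with explicit backward errors. These errors are sharp in the worst case for $n\ge2$ and $\Delta t\le\Delta x$. They lead to certified approximations of the reachable set without any bound on the time to reach the target. They also show that discounting has a second role besides producing a contraction: it limits the time over which interpolation error accumulates.

Several questions remain. The corridor is only Lipschitz, so smoother systems may admit a better exponent than $1/(n+1)$. Unbounded domains will require a condition at infinity. It would also be useful to extend Proposition 1 from interpolation to the function approximators used in reinforcement learning.

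## References

[1] A. K. Akametalu, S. Ghosh, J. F. Fisac, and C. J. Tomlin, "A minimum discounted reward Hamilton-Jacobi formulation for computing reachable sets," arXiv:1809.00706, 2018. Journal version, with V. Rubies-Royo: *IEEE Trans. Automatic Control*, 69(2):1097–1103, 2024. Statement numbers refer to the 2018 version.

[2] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Automatic Control*, 50(7), 2005.

[3] J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin, "Bridging Hamilton-Jacobi safety analysis and reinforcement learning," *ICRA*, 2019.

[4] K.-C. Hsu, V. Rubies-Royo, C. J. Tomlin, and J. F. Fisac, "Safety and liveness guarantees through reach-avoid reinforcement learning," *Robotics: Science and Systems*, 2021.

[5] B. Xue, Q. Wang, N. Zhan, M. Fränzle, and S. Feng, "Differential games based on invariant sets generation," *American Control Conference*, 2022. See also arXiv:1811.03215.

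[6] I. El-Hajj, P. Solanki, J. van Beers, C. de Visser, and E.-J. van Kampen, "Reachability-preserving Bellman operator for the discounted reach-cost value function: Uniting Hamilton-Jacobi reachability and reinforcement learning," arXiv:2607.07893, 2026.

[7] S. Theiler and Y. Kantaros, "Pick two: Soundness, depth, and contraction in learned Hamilton-Jacobi safety values," arXiv:2612.35355, 2026.

[8] I. Tabbara, E. Badr, and H. Sibai, "A quantitative approach to reach-avoid reachability analysis for discrete-time nonlinear control systems," arXiv:2511.15238, 2025.

[9] I. Capuzzo-Dolcetta and H. Ishii, "Approximate solutions of the Bellman equation of deterministic control theory," *Applied Mathematics and Optimization*, 11, 1984.

[10] P. Saint-Pierre, "Approximation of the viability kernel," *Applied Mathematics and Optimization*, 29, 1994.

[11] J. Rieger, "Shadowing and the viability kernel algorithm," *Applied Mathematics and Optimization*, 60, 2009.

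[12] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," *HSCC*, 2017.

[13] L. Grüne, *Asymptotic Behavior of Dynamical and Control Systems under Perturbation and Discretization*, Springer, 2002.

[14] M. Fränzle, "Analysis of hybrid systems: An ounce of realism can save an infinity of states," *Computer Science Logic*, 1999.

[15] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Automatic Control*, 62(7), 2017.

[16] M. G. Crandall and P.-L. Lions, "Two approximations of solutions of Hamilton-Jacobi equations," *Mathematics of Computation*, 43, 1984.

[17] L. C. Evans and H. Ishii, "A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 2, 1985.

[18] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer, 2001.
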